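\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,microtype}
\allowdisplaybreaks[2]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\res}{\mathsf{r}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\av}[1]{\langle#1\rangle}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{The Optimal Order of Gibbs Approximation\\ for Constant-Stepsize SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how close the invariant law of constant-stepsize SGD can be brought to the Gibbs law by choosing the temporal dependence of its additive noise, when one noise process must serve all smooth strongly convex objectives. In every dimension, there is a finite-state Markov noise made of random signs for which the error is $O(\alpha^6)$ in 2-Wasserstein distance, after normalization by the square root of the stepsize $\alpha$. In dimension at least three, no exogenous uniformly ergodic noise with finite moments does better. At fixed temperature the same recursion is the Euler scheme for Langevin dynamics, and its optimal order is exactly five. Independent noise gives order one and the Leimkuhler--Matthews noise gives order two. The lower bound comes from a combination of four error coefficients that no choice of noise can change. In dimension one, every order is attainable.
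\end{abstract}

\section{Introduction}
With a constant stepsize, stochastic gradient descent (SGD) settles into a stationary distribution whose shape depends on both the objective and the noise. We study the recursion
\begin{equation}
X_{k+1}=X_k-\alpha\nabla f(X_k)+\sqrt{\alpha\tau}\,\xi(Z_k),
\label{eq:sgd}
\end{equation}
where $f:\R^d\to\R$ is strongly convex, $\xi$ is centered, and the law of the Markov chain $(Z_k)$ does not depend on the iterate or on $\alpha$. The parameter $\tau\in(0,1]$ is a temperature. The choice $\tau=\alpha$ gives SGD with additive gradient noise. The choice $\tau=1$ gives the Euler scheme for overdamped Langevin dynamics. When the long-run covariance of the noise is $2I_d$, the diffusion approximation predicts the Gibbs law, with density proportional to $e^{-f/\tau}$.

For $\tau=\alpha$, Seo \cite{Seo} proves that the normalized stationary law is within $O(\sqrt\alpha)$ of its Gaussian limit. His matching example has a quadratic objective, so its Gaussian and Gibbs benchmarks coincide. Its noise is symmetric and uncorrelated, and the whole leading error comes from a third moment that involves two different times. Higher-order temporal dependence can therefore create corrections to the stationary law. We ask how many corrections it can remove. A noise process has infinitely many joint moments to adjust, but it must cancel the errors of all objectives at once.

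\paragraph{Main contribution.}
For $d\ge3$ we answer this question exactly. The best possible error for the normalized law is of order
\[
\alpha^6\quad\text{for SGD }(\tau=\alpha),
\qquad\qquad
\alpha^5\quad\text{for the Euler scheme }(\tau=1).
\]
A single finite-state noise attains both rates (Theorem~\ref{thm:upper}), and no admissible noise improves either one (Theorem~\ref{thm:lower}). The barrier disappears in dimension one, and it disappears for SGD if the noise may be tailored to the objective (Theorem~\ref{thm:escape}). We also give an explicit Gaussian noise of order three, described by one $4\times4$ matrix that works in all dimensions (Proposition~\ref{prop:example}).

\paragraph{Proof architecture.}
Iterated Poisson equations attach to each noise an effective generator, which is a noncommutative polynomial in the gradient step and the coordinate derivatives. We prove a converse: every polynomial of the appropriate form is realized, to any prescribed order, by a finite-state noise. Positivity of probabilities thus imposes no further constraint, and the problem becomes linear algebra. Integration by parts solves the resulting equations through order five, and through order six in the SGD scaling. Four test problems near a quadratic objective show that the remaining equations are inconsistent.

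\paragraph{Related work.}
The stationary law of SGD is studied in \cite{Mandt,Dieuleveut,Chen}, and quantitative Gaussian approximations under Markov noise are proved in \cite{Wang,Seo,ZhangXie}. In those bounds the noise is given. The closest precedent for choosing it is the method of Leimkuhler and Matthews \cite{LM}. It is \eqref{eq:sgd} with $\tau=1$ and noise $(G_k+G_{k+1})/\sqrt2$, where the $G_k$ are independent standard Gaussian vectors. It has order two for the invariant law \cite{LMT,Vilmart}, and \cite{BLPV} extends it to variable diffusion. This is the highest published order for \eqref{eq:sgd} of which we are aware. Higher accuracy is known when the recursion itself is changed, through modified drifts \cite{AVZ}, Runge--Kutta stages and postprocessors \cite{LV}, or auxiliary variables \cite{Mou}. Our lower bound does not apply to such methods.

Several tools are borrowed. Testing a scheme against the Gibbs density follows \cite{AVZ}, and our graph notation is a variant of the integration-by-parts calculus in \cite{LV,Bronasco}. Poisson correctors are classical \cite{BMP,KY}. Matching expectations in a truncated free algebra is the idea behind cubature on Wiener space \cite{Lyons}. The passage from one block, started at the target law, to stationarity follows \cite{Seo}.

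\section{Problem setup and main results}
We write $W_1$ and $W_2$ for the Euclidean Wasserstein distances, so that $W_1\le W_2$. Constants may depend on $d$, the objective and the noise, but not on $\alpha$ or $\tau$.

\paragraph{Objective assumptions.}
Let $\cF$ be the class of smooth functions $f:\R^d\to\R$ such that $mI_d\preceq\nabla^2f\preceq LI_d$ for some $0<m\le L$ and every derivative of order at least two is bounded. Let $x_\star$ be the minimizer, and set
\[
Y_k=\frac{X_k-x_\star}{\sqrt\tau},
\qquad
f_\tau(y)=\frac{f(x_\star+\sqrt\tau y)-f(x_\star)}{\tau},
\qquad
\rho_\tau\propto e^{-f_\tau}.
\]
Then $\rho_\tau$ is the normalized Gibbs law, and
\begin{equation}
Y_{k+1}=Y_k-\alpha\nabla f_\tau(Y_k)+\sqrt\alpha\,\xi(Z_k),
\qquad
\norm{\nabla^jf_\tau}_\infty\le C_j\tau^{j/2-1}\quad(j\ge2).
\label{eq:scaled}
\end{equation}

\paragraph{Noise assumptions.}
Let $(Z_k)$ be a stationary Markov chain on a Polish space, with kernel $P$ and marginal $\pi$. Put $\mathcal M=\bigcap_{p<\infty}L^p(\pi)$. The noise is \emph{admissible} if the coordinates of $\xi$ are centered elements of $\mathcal M$ and the Poisson equation $V-PV=g$ has a solution in $\mathcal M$ for every centered $g\in\mathcal M$.

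Every uniformly ergodic chain has this Poisson property, because interpolation between $L^1$ and $L^\infty$ makes $\sum_kP^kg$ converge in each $L^p$ with $1<p<\infty$. Thus the noises in \cite{Seo} and \cite{LM} are admissible. For $\alpha\le1/L$, the gradient step contracts distances by $1-m\alpha$. Iteration from the infinite past \cite{DF} then gives a unique stationary solution of \eqref{eq:scaled}. We denote the law of $Y_0$ by $\mu_{\alpha,\tau}$.

A \emph{block noise} concatenates independent copies of a random finite string of vectors. Its Markov state is the current string together with the current position. A \emph{sign noise} is a centered block noise with entries in $\{\pm\sqrt2\}^d$ whose possible string lengths form a finite set with greatest common divisor one. Its chain is finite, irreducible and aperiodic, so it is admissible.

\begin{theorem}[Gibbs approximation by one noise for all objectives]
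\label{thm:upper}
For every $d\ge1$, there is a sign noise whose one-time marginal is uniform on $\{\pm\sqrt2\}^d$ and which has the following property. For each $f\in\cF$ there are $C,\alpha_0>0$ such that
\begin{equation}
W_2(\mu_{\alpha,\tau},\rho_\tau)\le C\alpha^5(\tau+\alpha),
\qquad 0<\alpha\le\alpha_0,\quad 0<\tau\le1.
\label{eq:upper}
\end{equation}
In particular, the error is $O(\alpha^6)$ for $\tau=\alpha$ and $O(\alpha^5)$ for $\tau=1$.
\end{theorem}

\begin{theorem}[Matching lower bound for every noise]
\label{thm:lower}
Let $d\ge3$. For every admissible noise, there are $f\in\cF$ and $c,\alpha_0>0$ such that
\[
W_1(\mu_{\alpha,\alpha},\rho_\alpha)\ge c\alpha^6
\qquad\text{and}\qquad
W_1(\mu_{\alpha,1},\rho_1)\ge c\alpha^5,
\qquad 0<\alpha\le\alpha_0.
\]
The objective can be taken to be an arbitrarily small, compactly supported perturbation of a quadratic.
\end{theorem}

\begin{theorem}[Two settings without a barrier]
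\label{thm:escape}
Fix an integer $n\ge1$.
\begin{enumerate}
\item[(a)] If $d=1$, there is a sign noise with $W_2(\mu_{\alpha,\tau},\rho_\tau)=O(\alpha^n)$ for every $f\in\cF$, uniformly in $\tau$.
\item[(b)] For every $d$ and every $f\in\cF$, there is a sign noise, depending on $f$, with $W_2(\mu_{\alpha,\alpha},\rho_\alpha)=O(\alpha^n)$.
\end{enumerate}
\end{theorem}

We do not know whether \eqref{eq:upper} is optimal when $d=2$. The sign noises above use long strings, and we do not estimate their size or the constants. The next noise has lower order but is simple to simulate.

\begin{proposition}[An explicit noise of order three]
\label{prop:example}
Use independent blocks of four noise vectors. Within a block, let the $d$ coordinates be independent, each a centered Gaussian vector in $\R^4$ with covariance
\begin{equation}
\frac16\begin{pmatrix}12&4&1&-1\\4&4&2&2\\1&2&6&3\\-1&2&3&4\end{pmatrix}.
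\label{eq:matrix}
\end{equation}
Then $W_1(\mu_{\alpha,\tau},\rho_\tau)=O(\alpha^3)$ for every $d$ and every $f\in\cF$, uniformly in $\tau$.
\end{proposition}

This chain has period four. Its stationary law averages over the four positions and is the law seen by time averages of the iterates. Theorem~\ref{thm:escape} and Proposition~\ref{prop:example} are proved in Appendices~\ref{app:escape} and~\ref{app:example}.

\section{Effective generators and their realization}
Write $F=-f_\tau$, $\rho=\rho_\tau$ and $\varepsilon=\sqrt\alpha$. Define operators on test functions by
\[
U\phi(y)=\phi\bigl(y+\alpha\nabla F(y)\bigr),
\qquad E=U-1,
\qquad D_i=\varepsilon\partial_i.
\]
One step of \eqref{eq:scaled} with noise value $\xi$ acts on test functions as
\begin{equation}
g(\xi)=(1+E)\exp(\xi\cdot D).
\label{eq:step}
\end{equation}
Successive steps multiply from left to right.

Let $\cA$ be the free associative algebra on the letters $E,D_1,\dots,D_d$. We give $D_i$ degree one and $E$ degree two. Let $\cA_D$ be the span of the words whose rightmost letter is some $D_i$. An \emph{effective generator} is an element of $E+\cA_D$. The basic example is
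\[
\Lambda=E+\sum_iD_i^2.
\]

Taylor expansion of $U$ turns $R\in\cA$ into a formal series $\sum_j\varepsilon^jR^{(j)}$ of differential operators. Its \emph{residuals} are $\res_j(F)=\rho^{-1}(R^{(j)})^*\rho$, where the adjoint is taken with respect to Lebesgue measure. Each $\res_j$ is a polynomial in the derivatives of $F$, and each of its monomials contains $j$ differentiations in total. For $\phi\in C_c^\infty$ and every $N$,
\begin{equation}
\int R\phi\dd\rho=\sum_{j<N}\varepsilon^j\int\phi\,\res_j(F)\dd\rho+O(\varepsilon^N).
\label{eq:residual}
\end{equation}

The next two propositions reduce Theorems~\ref{thm:upper}--\ref{thm:escape} to statements about residuals. They are proved in Appendices~\ref{app:poisson} and~\ref{app:realize}.

\begin{proposition}[From a noise to a generator]
\label{prop:necessary}
For every admissible noise and every $N\ge3$, there is an effective generator $R$ such that, for all $f\in\cF$, all $\phi\in C_c^\infty$ and all small $\alpha$,
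\[
\Bigl|\int R\phi\dd\rho_\tau\Bigr|
\le C_\phi\bigl(\alpha W_1(\mu_{\alpha,\tau},\rho_\tau)+\varepsilon^N\bigr).
\]
\end{proposition}

\begin{proposition}[From a generator to a noise]
\label{prop:realize}
Let $N\ge3$, and suppose that $R-\Lambda$ is a combination of words in $\cA_D$ of degree at least three. There is a sign noise, depending only on $R$ and $N$, with the following property. Let $f\in\cF$, let $C_0<\infty$, and let $\alpha$ be small. If $\sum_{j<N}\varepsilon^j\res_j(F)$ and its derivatives of order at most $N$ are bounded by $\delta(1+\norm y)^{C_0}$, then
\[
W_2(\mu_{\alpha,\tau},\rho_\tau)\le C\alpha^{-1}(\delta+\varepsilon^N),
\]
with $C$ independent of $\delta$. If $R$ is unchanged by each substitution $D_i\mapsto-D_i$, the one-time marginal of the noise is uniform.
\end{proposition}

\section{Proof of Theorem~\ref{thm:upper}}
\label{sec:upper}
We correct $\Lambda$ one order at a time. Subscripts on $F$ denote derivatives, and repeated coordinate indices are summed. We use only \emph{contracted} words, in which the indices of the letters $D_i$ are summed in pairs. Their expansions contain only integer powers of $\alpha$.

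\paragraph{Step 1: pass to symbols and graphs.}
The symbol of an operator $A$ is $e^{-s\cdot y}Ae^{s\cdot y}$, and we identify a differential operator with its symbol. Put
\[
\sigma=\norm s^2,\quad \partial_s=s\cdot\nabla,\quad
\beta_a=\partial_s^aF,\quad
\beta_{a,c}=\nabla\beta_a\cdot\nabla\beta_c,\quad
\beta_{a,b,c}=\nabla\beta_a^\top(\nabla^2\beta_b)\nabla\beta_c.
\]
The symbol of $U$ is $e^{\alpha\beta_1}$. Composition with $\partial_i$ on the left acts on symbols as $s_i+\partial_i$. Composition on the right multiplies them by $s_i$.

We record monomials as graphs. A vertex is a copy of $F$, an edge is a summed pair of indices, and a leg is an index contracted with $s$. The degree of a vertex is the order of its derivative. For example, $\beta_{a,b,c}$ is a path whose three vertices carry $a$, $b$ and $c$ legs. The \emph{weight} of $\sigma^j\Gamma$ is $j$ plus the number of edges and legs of $\Gamma$. A graph is \emph{grounded} if every component has a leg. Each vertex created by a letter $E$ attaches to $s$ or to an existing vertex. Hence the coefficient of $\alpha^n$ in a contracted word is a combination of grounded terms of weight $n$.

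Write $A\sim A'$ if $A^*\rho=A'^*\rho$ for every $F$. This relation is preserved by composition on the right. Integration by parts gives
\begin{equation}
F_iA_i\sim-s_iA_i-\partial_iA_i,
\qquad\text{and in particular}\qquad
\beta_1A\sim-\sigma A-\partial_sA.
\label{eq:ibp}
\end{equation}
Rule \eqref{eq:ibp} deletes a vertex of degree one. It preserves weight and groundedness, and it never lowers the degree in $s$.

The \emph{leading symbol} of a word is obtained by replacing $D_i$ with $\partial_i$ and $E$ with $B=\nabla F\cdot\nabla$. A symbol of weight $n$ is \emph{removable} if it is equivalent under $\sim$ to the leading symbol of a combination of contracted words in $\cA_D$ of degree $2n$. Subtracting that combination cancels the symbol at order $\alpha^n$ and leaves lower orders unchanged. Removable symbols of a given weight form a vector space. Right multiplication by $D_iD_i$ shows that $\sigma$ is removable and that multiplication by $\sigma$ preserves removability.

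For a list of indices $\mu$, let $E_\mu$ be obtained from $E$ by applying $[D_i,\cdot\,]$ for each $i$ in $\mu$. Its leading part is $B_\mu=\nabla F_\mu\cdot\nabla$. We allow the index $s$, meaning contraction with a letter $D_i$ placed at the far right of the whole word. A word with at least one such index belongs to $\cA_D$. We write $E_{(a)}$ and $B_{(a)}$ when $\mu$ consists of $a$ copies of $s$.

\paragraph{Step 2: remove graphs with at most three vertices.}
\begin{lemma}
\label{lem:graphs}
The following graphs are removable:
\begin{enumerate}
\item[(a)] graphs with one vertex and at least two legs;
\item[(b)] grounded graphs with two vertices, at least three legs and at most one loop;
\item[(c)] grounded forests with three vertices and weight five.
\end{enumerate}
\end{lemma}

\begin{proof}
The symbol of $B_\mu$ is $F_{s\mu}$, which proves (a).

For (b), keep the loops fixed. Let $(a,b,e)$ denote the graph whose vertices carry $a$ and $b$ legs and are joined by $e$ edges. The symbol of $B_\nu B_\mu$ is $F_{s\nu}F_{s\mu}+F_{\nu i}F_{s\mu i}$. Hence, modulo removable symbols,
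\[
(a,b,e)\equiv-(a,b-1,e+1)\equiv-(a-1,b,e+1)
\qquad\text{if }a,b\ge1\text{ and }a+b\ge3.
\]
These relations reduce our graph, up to sign, to some $(a,b,0)$ with $a,b\ge1$ and $a+b\ge3$. They also give $(a,b,0)\equiv(a+1,b-1,0)$ when $b\ge2$. We can therefore move legs until a vertex without a loop has exactly one leg. The graph is then $\beta_1A$ with $A$ as in (a), and \eqref{eq:ibp} applies.

A forest in (c) has at least three legs. If it has a vertex of degree one, \eqref{eq:ibp} reduces it to (b). Otherwise it is one of $\beta_2\beta_{1,1}$, $\beta_{1,1,1}$ and $\beta_{1,0,2}$. The symbol of $B_{(e)}B_{(c)}B_{(a)}$ is
\[
\beta_{a+1}\beta_{c+1}\beta_{e+1}
+\beta_{a+1,c}\beta_{e+1}+\beta_{a+1,e}\beta_{c+1}+\beta_{a+1}\beta_{c+1,e}
+\beta_{c,a+1,e}+\beta_{a+1,c,e}.
\]
Take $(a,c,e)=(0,0,2)$, $(1,0,1)$ and $(0,1,1)$, and discard the forests that have a vertex of degree one. We find that
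\[
\beta_{1,0,2},\qquad
\beta_{1,0,2}+\beta_2\beta_{1,1},\qquad
2\beta_{1,1,1}+2\beta_2\beta_{1,1}
\]
are removable. This proves (c).
\end{proof}

\paragraph{Step 3: cancel all terms through weight five.}
The symbol of $\Lambda$ is $e^{\alpha\beta_1}-1+\alpha\sigma$, and its term of weight one is $\beta_1+\sigma\sim0$. Call $\sigma^j\beta_{a_1}\cdots\beta_{a_k}$, with all $a_i\ge1$, a \emph{product}. The full symbols of $\Lambda$, $(D_iD_i)^j$ and $E_{(a)}(D_iD_i)^j$ consist of products. By \eqref{eq:ibp}, a product is equivalent to a combination of products with all $a_i\ge2$.

At weights two, three and four, the products with all $a_i\ge2$ are $\sigma^j$, $\sigma^j\beta_a$ and $\beta_2^2$. We cancel the first two kinds with $(D_iD_i)^j$ and $E_{(a-1)}(D_iD_i)^j$. This creates only further products at higher weights. The term $\beta_2^2$ first occurs at weight four. For it we use
\[
E_{(1)}E_{(1)}-E_{(2)}E_{(0)},
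\qquad\text{whose leading symbol is}\quad
\beta_2^2-\beta_1\beta_3\sim\beta_2^2+\sigma\beta_3+\beta_4.
\]
The weight-five part of this combination has three vertices, each attached once to $s$ or to an earlier vertex. It therefore consists of grounded forests.

The error at weight five is now a combination of products and of the forests in Lemma~\ref{lem:graphs}(c). A product of weight five with all $a_i\ge2$ has at most two vertices, so it is removable by the same lemma. One more correction cancels weight five.

\paragraph{Step 4: cancel the dominant terms at weight six.}
Call a symbol \emph{negligible} if each of its monomials contains either a derivative of $F$ of order at least four or two derivatives of order three. Negligible symbols form an ideal that is closed under differentiation. Write $\approx$ for $\sim$ modulo this ideal. This relation is also preserved by composition on the right. We show that the error at weight six is removable modulo negligible symbols.

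This error is grounded. It has degree at least two in $s$, since the same is true of $\beta_1^6$ and of every word in $\cA_D$ with at least two letters. Put $H=\nabla^2F$ and
\[
\sigma_a=s^\top H^as,\qquad
t_{abc}=\nabla^3F(H^as,H^bs,H^cs),\qquad
o_{ab}=F_{ijk}(H^as)_i(H^b)_{jk}.
\]
Their weights are $a+1$, $a+b+c+3$ and $a+b+2$. Delete all vertices of degree one by \eqref{eq:ibp} and discard negligible terms. Each remaining term has at most one vertex of degree three, so it has one of the forms
\begin{equation}
t_{abc}\prod_l\sigma_{a_l},\qquad
o_{ab}\prod_l\sigma_{a_l},\qquad
\prod_l\sigma_{a_l}.
\label{eq:forms}
\end{equation}
In the last two forms the product is nonempty, because the degree in $s$ is at least two. Thus $a+b+c\le3$ in the first form and $a+b\le3$ in the second.

Define vector fields by $V_{0,i}=\partial_i$ and $V_{a+1,i}=[V_{a,i},B]$. On coefficient vectors, $[\,\cdot\,,B]$ acts as $v\mapsto Hv-(\nabla F\cdot\nabla)v$. By induction, $V_{a,i}$ has coefficient vector $H^ae_i$, up to negligible terms and terms with exactly one third derivative and one first derivative of $F$. Hence $N_a=V_{a,i}\partial_i$ has symbol $\sigma_a$ up to terms containing a derivative of order at least three. If every term of a symbol contains a third derivative, composing it on the right with $N_a$ multiplies it by $\sigma_a$ modulo negligible terms. The resulting words end in a letter $D_i$.

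\emph{The first form.} We have
\[
[\partial_j,V_{1,i}]=F_{ijk}\partial_k,
\qquad
[V_{1,j},V_{1,i}]=(H_{jl}F_{lik}-H_{il}F_{ljk})\partial_k.
\]
On these fields, each further bracket with $B$ acts as multiplication by $H$ modulo negligible terms. Take $a$ such brackets and compose on the right with $V_{b,j}\partial_i$. Modulo negligible terms, the symbols obtained are $t_{0ab}$ and $t_{0,a,b+1}-t_{1ab}$. Since $t_{abc}$ is symmetric in its indices, this covers all cases with $a+b+c\le3$. Composition with the operators $N_{a_l}$ supplies the other factors.

\emph{The second form.} The description of $V_{b,i}$ above and rule \eqref{eq:ibp} give
\[
V_{b,i}V_{1,i}-N_{b+1}\approx o_{0b}+\text{a combination of symbols $t_{a'b'c'}$ of weight $b+2$}.
\]
For $b\le3$, the latter symbols have just been obtained. Next, $(B+\Delta)A\sim0$ for every $A$, because $B+\Delta$ preserves $\rho$. Therefore
\[
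o_{ab}\circ(B+\Delta)\sim[o_{ab},B+\Delta]\approx o_{a+1,b}.
\]
Each required $o_{ab}$ thus comes from a combination of contracted words. Composition with the nonempty product of the $N_{a_l}$ puts these words in $\cA_D$.

\emph{The third form.} The symbol of $\prod_lN_{a_l}$ is $\prod_l\sigma_{a_l}$ plus grounded terms of degree at least two in $s$ that contain a derivative of order at least three. Modulo $\approx$, these terms have the first two forms in \eqref{eq:forms}.

\paragraph{Step 5: realize the generator.}
We have constructed $R\in\Lambda+\cA_D$ from contracted words, with corrections of degree at least four. Its residuals $\res_j$ with $j<14$ vanish except for $\res_{12}$, which is negligible. By \eqref{eq:scaled}, $\res_{12}(F)$ and each of its derivatives are bounded by $C\tau(1+\norm y)^C$. Contracted words are invariant under $D_i\mapsto-D_i$. Proposition~\ref{prop:realize}, with $N=14$ and $\delta=C\alpha^6\tau$, completes the proof. \qed

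\section{Proof of Theorem~\ref{thm:lower}}
For a negative definite quadratic form $F^\circ$, a cubic form $V_3$ and a quartic form $V_4$, write $F^\eta=F^\circ+\eta V_3+\eta^2V_4$. The residuals $\res_j(F^\eta)$ are polynomials in $(\eta,y)$. Steps 1--4 prove the following statement, and Step 5 deduces the theorem.

\begin{proposition}[Algebraic obstruction]
\label{prop:obstruction}
Let $d\ge3$. No effective generator has $\res_j(F^\eta)$ divisible by $\eta^3$ for all $j\le12$ and all $F^\circ,V_3,V_4$.
\end{proposition}

\paragraph{Step 1: choose four tests.}
Suppose that $R$ is such a generator. The property is linear in $R$ and invariant under orthogonal changes of coordinates. We may therefore average $R$ over $O(d)$. Invariant tensors for $O(d)$ are combinations of pairings \cite{Weyl}, so $R$ becomes a combination of contracted words.

Take $F=-\frac12\sum_i\lambda_iy_i^2+V$ with $\lambda_i>0$, and put $r_i=1-\alpha\lambda_i$. For a polynomial $\phi$, let $\av\phi=\int\phi e^F/\int e^F$, understood as a formal power series in the coefficients of $V$. Integration by parts holds coefficient by coefficient. We use the following tests.
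\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ccccc}
\hline
Test $k$ & $\phi$ & $V$ & Coefficient extracted & $v_k$\\
\hline
1 & $y_1^2y_2^2/4$ & $0$ & $1$ & 0\\
2 & $y_1y_2y_3$ & $\eta_1y_1y_2y_3$ & $\eta_1$ & 1\\
3 & $y_1y_2$ & $\eta_1y_1y_2y_3^2/2$ & $\eta_1$ & 1\\
4 & $y_1y_2$ & $(\eta_1y_1+\eta_2y_2)y_3^2/2$ & $\eta_1\eta_2$ & 2\\
\hline
\end{tabular}
\end{center}
For $w\in\cA$, define $I_k(w)$ as the indicated coefficient of $\av{w\phi}$, divided by $\alpha^{2+v_k}$. The hypothesis on $R$ gives
\begin{equation}
I_k(R)=O(\alpha^{5-v_k})\qquad\text{for all }\lambda_i>0.
\label{eq:tests}
\end{equation}

A letter $U$ can raise the degree of a polynomial by one for each cubic coefficient that it uses, and by two for each quartic coefficient. Suppose that $w$ contains $n$ letters $D_i$. In each test, the coefficients of $w\phi$ that contribute to $I_k(w)$ then have degree at most $4-n$ in $y$. In particular, words with six or more such letters contribute nothing.

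\paragraph{Step 2: determine the words with two derivatives.}
Set
\[
S=\tfrac12D_i(1+U)D_i,\qquad R_0=E+S.
\]
Let $\gamma(t)=\av{\phi(y+t\alpha\nabla F)}=\sum_nc_nt^n$. Integration by parts gives $\av{D_iD_i\phi}=-\gamma'(0)$ and $\av{D_iUD_i\phi}=-\gamma'(1)$. Hence, for $\phi$ of degree at most four,
\[
\av{R_0\phi}=\gamma(1)-\gamma(0)-\tfrac12\bigl(\gamma'(0)+\gamma'(1)\bigr)=-\tfrac12c_3-c_4.
\]
This vanishes when $\phi$ has degree at most two. In Test 1,
$\gamma(t)=(1-t\alpha\lambda_1)^2(1-t\alpha\lambda_2)^2/(4\lambda_1\lambda_2)$.
In Test 2, $c_3=\alpha^3\av{F_1F_2F_3}$, and two integrations by parts give $\av{F_1F_2F_3}=2\av{F_{123}}=2\eta_1$. Therefore
\begin{equation}
I_1(R_0)=\tfrac14(1-r_1r_2),\qquad I_2(R_0)=-1,\qquad I_3(R_0)=I_4(R_0)=0.
\label{eq:R0}
\end{equation}

If $w$ has two letters $D_i$, the degree count in Step 1 gives $I_k(R_0w)=0$. We may thus replace each word $Ew$ of this kind in $R$ by $-Sw$, which has four letters $D_i$. Afterwards the part of $R$ with two such letters is $D_i\psi(U)D_i$ for a polynomial $\psi$.

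These replacements also preserve $\av{R\phi}$ for $\phi=y_1^2/2$ and $V=0$. That quantity is $\alpha[\psi(r_1)-(1+r_1)/2]$, and it must be $O(\alpha^7)$. Hence $\psi(r)-(1+r)/2$ is divisible by $(r-1)^6$. The corresponding words have degree at least 14 and can be dropped without affecting \eqref{eq:tests}. We conclude that \eqref{eq:tests} holds for $R_0+R_4$, where $R_4$ is a combination of contracted words in $\cA_D$ with exactly four letters $D_i$.

\paragraph{Step 3: evaluate the words with four derivatives.}
Write $R_4$ in terms of the letters $U$ and $D_i$, and let $w$ be one of its words. The \emph{age} of a letter $D_i$ is the number of letters $U$ to its right. The rightmost letter has age zero. Let $p$ be the age of its partner, and let $a,c$ be the ages of the other pair. Put
\[
q=a+c,\qquad u=\min(p,a),\qquad v=\min(p,c).
\]
Let $T(y)=y+\alpha\nabla F(y)$. Then $\alpha^{-2}w\phi$ is a fourth mixed derivative of $\phi$ at the end of a trajectory of $T$. It is taken with respect to displacements inserted $0$, $p$, $a$ and $c$ steps before the end.

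By Step 1, the extracted coefficient of $w\phi$ is constant in $y$, and the coefficients of its proper divisors vanish. We may therefore evaluate at $y=0$. There $T(0)=0$, $T'(0)=\operatorname{diag}(r_i)$, $T''(0)=\alpha\nabla^3V(0)$ and $T'''(0)=\alpha\nabla^4V(0)$. In the chain rule, displacements propagate through $T'$ and merge through $T''$ or $T'''$. A merger followed by $n$ further steps can involve only displacements of age greater than $n$. The displacement of age zero never merges. We obtain
\begin{align*}
I_1(w)&=r_1^pr_2^q+r_1^qr_2^p,\\
I_2(w)&=\sum_{(i,j,k)}\Bigl(\sum_{n<u}+\sum_{n<v}\Bigr)r_k^n\,r_i^{p-1-n}\,r_j^{q-1-n},\\
I_3(w)&=\sum_{(i,k)}\ \sum_{n<\min(u,v)}r_k^n\,r_i^{p-1-n}\,r_3^{q-2-2n},\\
I_4(w)&=\sum_{(i,k)}\Bigl(\sum_{n<u,\ n<n'<v}+\sum_{n<v,\ n<n'<u}\Bigr)r_k^n\,r_i^{p-1-n'}\,r_3^{q-3-2n}.
\end{align*}
Here $n,n'\ge0$, $(i,j,k)$ runs over the permutations of $(1,2,3)$, and $(i,k)$ runs over those of $(1,2)$.

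In Test 2, the displacement of age $p$ merges with that of age $a$ or $c$. A merger of the last two contributes zero because $\Delta V=0$. In Test 3, all three merge at once. In Test 4, age $p$ merges with one of $a,c$ at $n'$, and the result merges with the other at $n$. If the first merger uses $c$, the exponent of $r_3$ is $(c-1-n')+(n'-1-n)+(a-1-n)=q-3-2n$, and the other case is symmetric. Merging $a$ and $c$ first contributes zero because $\partial_1\partial_2V=0$.

\paragraph{Step 4: find a combination that the noise cannot change.}
Define linear functionals on polynomials in $(r_1,r_2,r_3)$ by their values on $r^{\mathbf n}=r_1^{n_1}r_2^{n_2}r_3^{n_3}$:
\begin{align*}
\ell_1(r^{\mathbf n})&=n_1^2n_2^2,\\
\ell_2(r^{\mathbf n})&=(n_1+n_2+1)(n_1+n_3+1)(n_2+n_3+1),\\
\ell_3(r^{\mathbf n})&=(2n_1+n_3+2)(2n_2+n_3+2),\\
\ell_4(r^{\mathbf n})&=(2n_1+n_3+3)(2n_2+n_3+3).
\end{align*}
Replacing $n_i$ with $r_i\partial_{r_i}$ shows that these are combinations of derivatives at $r=(1,1,1)$, of orders at most $4$, $3$, $2$ and $2$. By \eqref{eq:tests}, all derivatives of the polynomial $I_k(R_0+R_4)$ of order at most $4-v_k$ vanish at that point. Hence
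\[
\mathcal J(w)=\ell_2(I_2(w))-3\bigl[\ell_1(I_1(w))+\ell_3(I_3(w))+\ell_4(I_4(w))\bigr]
\]
satisfies $\mathcal J(R_0+R_4)=0$.

Now let $w$ be as in Step 3. On a summand of $I_2(w)$, the functional $\ell_2$ equals $pq(p+q-1-2n)$. On a summand of $I_4(w)$, the functional $\ell_4$ equals $q(2p+q-2-2n-2n')$, which is symmetric in $n$ and $n'$. On a summand of $I_3(w)$, the functional $\ell_3$ equals the same expression with $n'=n$. The index sets of $I_3$ and $I_4$ thus combine into the rectangle $\{n<u,\ n'<v\}$. Summing gives
\begin{align*}
\ell_1(I_1(w))&=2p^2q^2,\\
\ell_2(I_2(w))&=6pq\,[u(p+q-u)+v(p+q-v)],\\
\ell_3(I_3(w))+\ell_4(I_4(w))&=2q\,uv\,(2p+q-u-v).
\end{align*}
The combination factors:
\begin{equation}
\mathcal J(w)=-6q\,(p-u)(p-v)(q-u-v).
\label{eq:factor}
\end{equation}
If neither $u$ nor $v$ equals $p$, then $u=a$ and $v=c$, so $u+v=q$. Thus \eqref{eq:factor} always vanishes, and $\mathcal J(R_4)=0$. On the other hand, \eqref{eq:R0} gives
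\[
\mathcal J(R_0)=-1+\tfrac34=-\tfrac14.
\]
This contradiction proves Proposition~\ref{prop:obstruction}.

\paragraph{Step 5: deduce the Wasserstein bounds.}
Given an admissible noise, take $R$ from Proposition~\ref{prop:necessary} with $N=15$. By Proposition~\ref{prop:obstruction}, there are $F^\circ,V_3,V_4$ such that the polynomial
\[
\mathcal R(\varepsilon,\eta,y)=\sum_{j\le14}\varepsilon^j\res_j(F^\eta)(y)
\]
has a nonzero coefficient of $\varepsilon^j\eta^i$ for some $j\le12$ and $i\le2$. For all but finitely many $\eta$, it follows that $\mathcal R(\varepsilon,\eta,\cdot)$ vanishes to order at most 12 in $\varepsilon$, and that $\mathcal R(\varepsilon,\eta\varepsilon,\cdot)$ vanishes to order at most 14.

Fix a small $\eta$ of this kind. Let $\zeta\in C_c^\infty$ equal one on the unit ball, and put $f=-F^\circ-\zeta\,(\eta V_3+\eta^2V_4)$. Then $f\in\cF$, $x_\star=0$, and $-f_\tau=F^{\eta\sqrt\tau}$ on the unit ball.

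In each of the cases $\tau=1$ and $\tau=\alpha$, let $\phi$ be the first nonzero coefficient in $\varepsilon$ of $\mathcal R(\varepsilon,\eta\sqrt\tau,\cdot)$, multiplied by a nonnegative bump function supported in the unit ball. The densities $\rho_\tau$ are bounded below on this ball, uniformly in $\tau$. Hence \eqref{eq:residual} gives $|\int R\phi\dd\rho_\tau|\ge c\alpha^6\tau$ for small $\alpha$. Since $\varepsilon^{15}=o(\alpha^7)$, Proposition~\ref{prop:necessary} yields $W_1(\mu_{\alpha,\tau},\rho_\tau)\ge c'\alpha^5\tau$ in both cases. \qed

\appendix

\section{Poisson correctors and the effective generator}
\label{app:poisson}
This appendix proves Proposition~\ref{prop:necessary}. Write $g=g(\xi(z))$ for the formal series \eqref{eq:step}. We construct $\chi(z)=\sum_{1\le j<N}\chi_j(z)$ and $R=\sum_{1\le j<N}R_j$, with $\chi_j$ and $R_j$ of degree $j$, such that
\begin{equation}
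g\,(1+P\chi)-(1+\chi)=R
\qquad\text{modulo words of degree at least }N.
\label{eq:corrector}
\end{equation}
The part of degree $j$ reads
\[
\chi_j-P\chi_j=\bigl[(g-1)(1+P\chi)\bigr]_j-R_j.
\]
The bracket involves only $\chi_1,\dots,\chi_{j-1}$, and its coefficients lie in $\mathcal M$. Let $R_j$ be its mean under $\pi$, and solve the Poisson equation for each word, choosing the solution zero when the right side is zero. Since $g-1\in E+\cA_D$, induction gives $\chi_j\in\cA_D$ and $R\in E+\cA_D$. Centering of $\xi$ gives $R_1=0$.

Fix $\phi\in C_c^\infty$. A word of degree $j$ maps $\phi$ to a function that is $O(\varepsilon^j)$ in every $C^k$ norm and is supported in a fixed compact set, uniformly in $\tau$. Let $\Phi(y,z)=[(1+\chi(z))\phi](y)$. In stationarity, $\E\Phi(Y_1,Z_1)=\E\Phi(Y_0,Z_0)$. Given $(Y_0,Z_0)$, the state $Z_1$ has law $P(Z_0,\cdot)$ and $Y_1$ is determined. Therefore
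\[
\E\Phi(Y_1,Z_1)=\E\Bigl[\bigl[(1+P\chi(Z_0))\phi\bigr]\bigl(Y_0+\alpha\nabla F(Y_0)+\varepsilon\xi(Z_0)\bigr)\Bigr].
\]
Expand the translation by $\varepsilon\xi(Z_0)$ through order $N-1$. The remainder is at most $\varepsilon^N$ times an integrable function of $Z_0$. Identity \eqref{eq:corrector} then gives $\int R\phi\dd\mu_{\alpha,\tau}=O(\varepsilon^N)$. Since $R_1=0$, the function $R\phi$ has Lipschitz constant $O(\alpha)$. Replacing $\mu_{\alpha,\tau}$ with $\rho_\tau$ changes the integral by at most $C\alpha W_1(\mu_{\alpha,\tau},\rho_\tau)$. \qed

\section{Realization by a finite-state noise}
\label{app:realize}
This appendix proves Proposition~\ref{prop:realize}. We first turn formal expansions into estimates, then choose the law of a string, and finally pass to stationarity.

\subsection{Expansion of the density after one block}
\begin{lemma}
\label{lem:density}
Fix $\ell$, and let $\xi_0,\dots,\xi_{\ell-1}$ be bounded or jointly Gaussian. Let $\Phi_\varepsilon$ be the random map from $Y_0$ to $Y_\ell$ in \eqref{eq:scaled}, and let $p$ be a polynomial in the derivatives of $F$. The density of $\E(\Phi_\varepsilon)_*(p\rho)$ with respect to $\rho$ has a Taylor expansion in $\varepsilon$ of every order in $L^2(\rho)$, uniformly in $\tau$. Its coefficients are those of the formal series $\rho^{-1}\bigl(\E\,g(\xi_0)\cdots g(\xi_{\ell-1})\bigr)^*(p\rho)$.
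\end{lemma}

\begin{proof}
For $\varepsilon^2\le1/(2L)$, the Jacobian of each step lies between $I_d/2$ and $I_d$. Thus $\Phi_\varepsilon$ has a smooth inverse $\Psi_\varepsilon$. Given the noise, the density is
\[
p(\Psi_\varepsilon y)\,\exp\bigl(F(\Psi_\varepsilon y)-F(y)\bigr)\,\det\nabla\Psi_\varepsilon(y).
\]
Put $A=1+\norm y+\sum_k\norm{\xi_k}$. By \eqref{eq:scaled} and implicit differentiation, each derivative of $\Psi_\varepsilon$ in $(\varepsilon,y)$ is bounded by $CA^C$. Also $\norm{\Psi_\varepsilon y-y}\le C|\varepsilon|A$, so $|F(\Psi_\varepsilon y)-F(y)|\le C|\varepsilon|A^2$. Each derivative of the density in $\varepsilon$ is therefore bounded by $CA^Ce^{C|\varepsilon|A^2}$.

Since $\rho(y)\le Ce^{-m\norm y^2/2}$, this bound is square integrable in $y$ and in the noise for small $\varepsilon$. Taylor's theorem gives the expansion. Integration against functions in $C_c^\infty$ identifies its coefficients.
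\end{proof}

\subsection{Choice of the block law}
Let $\cA_N$ be the quotient of $\cA$ by the words with more than $N$ letters. We give this finite-dimensional algebra the inner product for which the words are orthonormal. Let $\Theta_n$ be the automorphism $E\mapsto E/n$, $D_i\mapsto D_i/\sqrt n$.

Under the reference law, let $J$ be uniform on $\{1,\dots,N+1\}$, let $\ell=Jn+1$, and let the entries $\xi_k$ be independent of $J$ and of each other, and uniform on $\{\pm\sqrt2\}^d$. Write $\E$ for this law, and set
\[
G_k=g(\xi_0)\cdots g(\xi_{k-1}),\qquad \widehat G=\Theta_nG_\ell,\qquad K=\E(1+R)^\ell.
\]
We shall find, for large $n$, a probability law $Q$ on the same strings such that
\begin{equation}
\E_QG_\ell=K\qquad\text{in }\cA_N.
\label{eq:match}
\end{equation}

\emph{Step 1: limits of moments.}
For $X\in\cA_N$, let $X^{[p]}\in\cA_N^{\otimes p}$ be the sum of the $p$ tensors with $X$ in one position and $1$ in the others. Then
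\[
\E(\Theta_ng(\xi_0))^{\otimes p}
=1+\frac1n\Bigl(E^{[p]}+\sum_i(D_i^{[p]})^2\Bigr)+O(n^{-3/2}).
\]
Raising this to the power $Jn+1$ and using It\^o's formula shows that $\E\widehat G^{\otimes p}\to\E\mathcal G_J^{\otimes p}$ for every $p$. Here
\[
\mathrm d\mathcal G_t=\mathcal G_t\Bigl(\Lambda\dd t+\sqrt2\sum_iD_i\dd\mathsf B^i_t\Bigr),\qquad \mathcal G_0=1,
\]
and $\mathsf B$ is a standard Brownian motion independent of $J$. In particular, $\E\widehat G\to\E e^{J\Lambda}$. Since $\Theta_nR=\Lambda/n+O(n^{-3/2})$, we also have $\Theta_nK\to\E e^{J\Lambda}$.

\emph{Step 2: nondegeneracy.}
We claim that $\E\mathcal G_J^{\otimes2}$ is positive definite. Suppose that $\av{v,\mathcal G_j}=0$ almost surely for $j=1,\dots,N+1$. By the Cameron--Martin theorem, this remains true after a piecewise constant drift is added to $\mathsf B$. Taking expectations gives
\[
\Bigl\langle v,\ \prod_{k=1}^N\exp(t_k\Lambda+x_k\cdot D)\Bigr\rangle=0
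\]
for all $x_k\in\R^d$ and all $t_k>0$ with $\sum_kt_k\in\{1,\dots,N+1\}$.

The left side is a polynomial in $(t,x)$ of degree at most $N$. It vanishes on open subsets of $N+1$ distinct hyperplanes, so it is zero. Its multilinear coefficients show that $v$ is orthogonal to every product of at most $N$ factors from $\{\Lambda,D_1,\dots,D_d\}$. These products span $\cA_N$, so $v=0$.

\emph{Step 3: reweighting.}
The fourth moments of $\widehat G$ are bounded in $n$. By Step 2, there are $b,c>0$ such that
\[
M_n=\E\bigl[\widehat G\otimes\widehat G\,\ind_{\{\norm{\widehat G}\le b\}}\bigr]\succeq cI
\qquad\text{for all large }n.
\]
Put $v_n=M_n^{-1}(\Theta_nK-\E\widehat G)$. By Step 1, $v_n\to0$. Let $Q$ have density
\[
1+\av{v_n,\widehat G}\,\ind_{\{\norm{\widehat G}\le b\}}
\]
with respect to the reference law. This density tends to one uniformly. We fix $n$ so large that it is positive.

By construction $\E_Q\widehat G=\Theta_nK$, which is \eqref{eq:match}. The coefficient of the empty word shows that $Q$ has total mass one. The coefficient of $D_i$ shows that the noise is centered. The lengths $n+1$ and $2n+1$ are coprime, so $Q$ defines a sign noise. If $R$ is invariant under the substitutions $D_i\mapsto-D_i$, then $Q$ is invariant under reversing the sign of any one coordinate throughout the string. The one-time marginal is then uniform.

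\subsection{Positions inside a block and transfer to stationarity}
The stationary law also involves the interior positions of a block. They are controlled by \eqref{eq:match} as well. Define a linear map $\theta:\cA_N\to\cA_{N-1}$ by
\[
\theta(wE)=w,\qquad\theta(wD_i)=0,\qquad\theta(1)=0.
\]
If $g\in1+E+\cA_D$, then $\theta(xg)=\theta(x)+x$ for every $x$. This applies to both $g(\xi)$ and $1+R$. Applying $\theta$ to \eqref{eq:match} gives
\begin{equation}
\E_Q\sum_{k<\ell}G_k=\E\sum_{k<\ell}(1+R)^k\qquad\text{in }\cA_{N-1}.
\label{eq:phase}
\end{equation}
In particular, $\E_Q\ell=\E\ell$.

Let $\mathsf K$ be the Markov kernel that runs \eqref{eq:scaled} through one string drawn from $Q$. Let $\mathsf S$ be the kernel that draws a string and a position $k$ from the stationary law of the noise chain and runs the first $k$ steps. By \eqref{eq:match} and \eqref{eq:phase}, each of their formal series has the form $1+RW$ with $W\in\cA$, up to degree $N-1$. Now $(1+RW)^*\rho-\rho=W^*R^*\rho$. Lemma~\ref{lem:density} and the hypothesis on the residuals therefore give
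\[
\Bigl\lVert\frac{\rho\mathsf K}{\rho}-1\Bigr\rVert_{L^2(\rho)}
+\Bigl\lVert\frac{\rho\mathsf S}{\rho}-1\Bigr\rVert_{L^2(\rho)}
\le C(\delta+\varepsilon^N).
\]
Because $-\log\rho$ is $m$-strongly convex, Talagrand's inequality \cite{OV} states that $W_2(\nu,\rho)^2\le(2/m)\operatorname{KL}(\nu\,\|\,\rho)$ for every probability law $\nu$. Also $\operatorname{KL}(\nu\,\|\,\rho)\le\norm{\nu/\rho-1}_{L^2(\rho)}^2$. Hence $W_2(\rho\mathsf K,\rho)$ and $W_2(\rho\mathsf S,\rho)$ are $O(\delta+\varepsilon^N)$.

Driving two copies with the same noise shows that $\mathsf K$ contracts $W_2$ by $1-m\alpha$ and that $\mathsf S$ does not expand it. The invariant law $\mu_0$ of $\mathsf K$ thus satisfies
\[
W_2(\mu_0,\rho)\le(1-m\alpha)W_2(\mu_0,\rho)+C(\delta+\varepsilon^N).
\]
In stationarity, the iterate at the start of the current string has law $\mu_0$ and is independent of that string and of the position. Hence $\mu_{\alpha,\tau}=\mu_0\mathsf S$, and
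\[
W_2(\mu_{\alpha,\tau},\rho)\le W_2(\mu_0,\rho)+W_2(\rho\mathsf S,\rho)\le C\alpha^{-1}(\delta+\varepsilon^N).
\]
This proves Proposition~\ref{prop:realize}. \qed

\section{Two settings without a barrier}
\label{app:escape}
This appendix proves Theorem~\ref{thm:escape}.

\subsection{Dimension one}
Use the notation of Section~\ref{sec:upper}, and let $b_j=F^{(j+1)}$. Every error of weight at least two is divisible by $s^2$. It suffices to show that each monomial
\[
s^p\,b_{j_1}\cdots b_{j_k},\qquad p\ge2,\quad j_1\ge\dots\ge j_k\ge0,
\]
of integer weight is removable. We can then cancel all weights through $n$ and apply Proposition~\ref{prop:realize} with $N=2n+2$ and $\delta=0$.

At a fixed weight there are finitely many such monomials. We use downward induction on $p$, then upward induction on $k$, then downward lexicographic induction on $(j_1,\dots,j_k)$. If $k=0$, use $D^p$. If $j_k=0$, rule \eqref{eq:ibp} gives terms with larger $p$, or with the same $p$ and smaller $k$.

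Suppose that $j_k\ge1$. Each operator $b_j\partial$ is an iterated commutator of $B$ with $\partial$. Hence the symbol of
\[
\partial\circ(b_{j_k-1}\partial)\circ\dots\circ(b_{j_1-1}\partial)\circ\partial^{\,p-1}
\]
is removable. Modulo multiples of $s^{p+1}$, this symbol is
\[
s^p\,\partial\bigl(b_{j_k-1}\,\partial(\cdots b_{j_2-1}\,\partial\, b_{j_1-1})\bigr).
\]
Counting from the inside, the $i$th derivative falls on one of the first $i$ factors. If it falls on factor $i$ for every $i$, we obtain the desired monomial, with coefficient one. Any other choice decreases no partial sum of $(j_1,\dots,j_k)$ and increases at least one. The decreasing rearrangement of the new indices is then lexicographically larger. This closes the induction and proves (a).

\subsection{Noise tailored to the objective}
Fix $f$ and let $\tau=\varepsilon^2$. Since $\nabla f_\tau(y)=\int_0^1\nabla^2f(x_\star+t\varepsilon y)\,y\dd t$, the derivatives of $F$ are smooth in $(\varepsilon,y)$, with polynomially bounded derivatives. For $N=2n+2$, expand $\sum_{i<N}\varepsilon^i\res_i(F)$ in powers of $\varepsilon$, now including the dependence of $F$ on $\varepsilon$.

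In $\varepsilon^k\nabla^kF$, a term of degree $l$ in $y$ carries the factor $\varepsilon^{l+2k-2}$. Hence the coefficient of $\varepsilon^j$ in our expansion is a polynomial $p_j(y)$ of degree at most $j$, with the parity of $j$. Start from $R=\Lambda$, for which $p_j=0$ when $j\le2$.

Suppose that $p_j$ is the first nonzero coefficient, with $3\le j<N$. For affine $\phi$, we have $\int E\phi\dd\rho=0$, and every word in $\cA_D$ with at least two letters annihilates $\phi$. Thus $p_j$ is orthogonal to affine functions under the Gaussian limit $\gamma$ of $\rho_\tau$. Its Hermite expansion is therefore
\[
p_j\gamma=\sum_\kappa c_\kappa\partial^\kappa\gamma,
\qquad 2\le|\kappa|\le j,\quad |\kappa|\equiv j\pmod2.
\]

We compute in an orthonormal eigenbasis of $\nabla^2f(x_\star)$, with eigenvalues $\lambda_i>0$. Given $\kappa$, choose $i$ with $\kappa_i\ge1$ and put $a=(j-|\kappa|)/2$. The element
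\[
[\,\cdots[[D_i,E],E]\cdots,E]\;D^{\kappa-e_i},
\]
with $a$ brackets, belongs to $\cA_D$ and has degree $j$. Its expansion begins with $\varepsilon^j(-\lambda_i)^a\partial^\kappa$. A combination of these elements cancels $p_j$ and leaves the earlier coefficients zero.

After finitely many corrections, $p_j=0$ for all $j<N$. Taylor's theorem gives the hypothesis of Proposition~\ref{prop:realize} with $\delta=C\varepsilon^N$. This proves (b). \qed

\section{The explicit noise of order three}
\label{app:example}
This appendix proves Proposition~\ref{prop:example}. The leading principal minors of the integer matrix in \eqref{eq:matrix} are $12$, $32$, $156$ and $208$, so it is positive definite. Let $S_k=\xi_0+\dots+\xi_{k-1}$ and $\operatorname{Cov}(S_j,S_k)=C_{jk}I_d$. Then $C_{0k}=0$, $C_{kk}=2k$, and
\[
C_{12}=C_{14}=\tfrac83,\qquad C_{13}=\tfrac{17}6,\qquad C_{23}=\tfrac92,\qquad C_{24}=\tfrac{14}3,\qquad C_{34}=\tfrac{20}3.
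\]

\subsection{Expansion of the first four steps}
Let $K_\ell=\E\,g(\xi_0)\cdots g(\xi_{\ell-1})$ for $0\le\ell\le4$. By Wick's formula and \eqref{eq:ibp}, its symbol is equivalent to a series of grounded terms $\sigma^j\Gamma$ in which all vertices have degree at least two. The coefficients do not depend on $d$, so we may compute them for $d\ge3$. Through weight three, these graphs have at most two vertices.

To identify the coefficients, take
\[
F=c\cdot y+\eta_1e^{p_1\cdot y}+\eta_2e^{p_2\cdot y},\qquad c=-s-p_1-p_2.
\]
For a symbol $A$, let $\{A\}$ be the coefficient of $\eta_1\eta_2$ in $Ae^{s\cdot y+F}$. It is constant in $y$, so it respects \eqref{eq:ibp}. Put $u_a=s\cdot p_a$ and $z=p_1\cdot p_2$. Distinct terms $\sigma^j\Gamma$ of the above kind give linearly independent polynomials in $\sigma,u_1,u_2,z,\norm{p_1}^2,\norm{p_2}^2$, and their degrees equal their weights. For example,
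\[
\{\beta_a\}=u_1^a+u_2^a\quad(a\ge2),\qquad
\{\beta_{1,1}\}=2zu_1u_2,\qquad
\{o_{01}\}=z^2(u_1+u_2).
\]

We may therefore set $\alpha=1$ and $y=0$. Then $Y_\ell=\ell c+S_\ell+\sum_{k<\ell}\sum_a\eta_ap_ae^{p_a\cdot Y_k}$. Write $t_k=C_{k\ell}-k$ and $\omega_{jk}=j+k-C_{jk}$. Expanding $e^{s\cdot Y_\ell+F(0)}$ in $\eta_1,\eta_2$ and taking Gaussian expectations gives
\begin{align*}
e^{\ell(u_1+u_2)}\{K_\ell\}
&=1+\sum_k\bigl(u_1e^{u_1t_k}+u_2e^{u_2t_k}\bigr)e^{-zk}\\
&\quad+\sum_{j,k}\bigl(u_1u_2+zu_1\ind_{\{j<k\}}+zu_2\ind_{\{k<j\}}\bigr)e^{u_1t_k+u_2t_j-z\omega_{jk}},
\end{align*}
where $0\le j,k<\ell$. At $z=0$, we have $\{K_\ell\}=\psi(u_1)\psi(u_2)$ with
\[
\psi(u)=1+ue^{-\ell u}\Bigl(\sum_ke^{ut_k}-\int_0^\ell e^{ut}\dd t\Bigr).
\]
Through degree three, the terms of $\{K_\ell\}$ that contain $z$ are
\[
\Bigl(\tfrac12\sum_kk^2-\sum_{j<k}\omega_{jk}\Bigr)z^2(u_1+u_2)
+2\sum_{j<k}(t_j-\omega_{jk})\,zu_1u_2.
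\]
It follows that
\begin{equation}
K_\ell\sim1+a_\ell\,\alpha^2\beta_2+O(\alpha^3),
\qquad
a_\ell=\sum_kt_k-\frac{\ell^2}2,
\qquad
(a_0,\dots,a_4)=\bigl(0,-\tfrac12,-\tfrac13,-\tfrac16,0\bigr).
\label{eq:phases}
\end{equation}
For $\ell=4$, we have $(t_k)=(0,\frac53,\frac83,\frac{11}3)$, $\sum_kt_k^2=\frac{70}3$, $\sum_{j<k}\omega_{jk}=8$ and $\sum_{j<k}t_j=6$. Therefore
\begin{equation}
K_4\sim1+\alpha^3(\beta_3-2\beta_{1,1}-o_{01})+O(\alpha^4).
\label{eq:K4}
\end{equation}

\subsection{Cancellation over the four positions}
The operator with symbol $\beta_2$ is $F_{ij}\partial_i\partial_j$. By \eqref{eq:ibp},
\[
\beta_2\circ(B+\Delta)=\beta_2(\beta_1+\sigma)+2\beta_{1,1}+o_{01}\sim-\beta_3+2\beta_{1,1}+o_{01}.
\]
Since $K_4=1+4\alpha(B+\Delta)+O(\alpha^2)$, equation \eqref{eq:K4} gives
\[
\bigl(1+\tfrac14\alpha^2\beta_2\bigr)\circ K_4\sim1+\tfrac14\alpha^2\beta_2+O(\alpha^4).
\]
Let $\nu=\rho+\frac14\alpha^2\beta_2^*\rho$, a signed measure of total mass one. By Lemma~\ref{lem:density}, one block changes $\nu$ by $O(\alpha^4)$ in the norm dual to the Lipschitz seminorm. A block contracts this norm by $1-m\alpha$ on signed measures of mass zero. Hence the stationary law at the start of a block is $\nu+O(\alpha^3)$ in that norm.

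By \eqref{eq:phases}, the law after $\ell$ further steps is $\rho+(\frac14+a_\ell)\alpha^2\beta_2^*\rho+O(\alpha^3)$. For $\ell=0,1,2,3$, the coefficients $\frac14+a_\ell$ are $\frac14$, $-\frac14$, $-\frac1{12}$ and $\frac1{12}$. They sum to zero, so the average of the four laws is within $O(\alpha^3)$ of $\rho$ in $W_1$. \qed

\end{document}
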